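# A short derivation of the analytical cooling schedule for simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Kiatsupaibul, Zabinsky and Smith derived a cooling schedule under which a Boltzmann distributed point improves on the current record with probability at least $1-\alpha$, for every Lipschitz objective on a convex body or an integer box. We give a short, self-contained proof of this theorem, with the same hypotheses and constants. One argument covers both kinds of domain. We also prove the resulting bound, linear in the dimension, on the expected number of sample points.

**Keywords** Simulated annealing · Cooling schedule · Adaptive search

## 1 Introduction

Simulated annealing [1] searches for a global optimum under the control of a temperature, and the rule that sets the temperature is its cooling schedule. Romeijn and Smith [5] idealized the method as adaptive search, in which every point is an exact Boltzmann sample. Building on the analysis of pure adaptive search [8], they showed that the expected number of records is linear in the dimension (see [7] for finite domains). The main result of Shen, Kiatsupaibul, Zabinsky and Smith [6] is an explicit schedule under which each sample is a record with probability at least $1-\alpha$. The expected number of samples is then linear too.

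The proof in [6] replaces the objective by a worst case function, and then the domain by a ball or a lattice cube. It integrates over the ball, compares the lattice sum with an integral, and studies the resulting equation using its derivative and two further comparison functions. This takes four theorems, five lemmas, and results quoted from [5, 7, 8]. We know of no later simplification.

In this paper, we bound the weights of the improving and nonimproving points separately, on the original domain. The only geometric input is the volume bound of Zabinsky and Smith [8], also used in [6], with its lattice analogue. The function that defines the schedule turns out to be a Taylor remainder, which makes its sign easy to read. No auxiliary domain, lattice sum or comparison of Boltzmann distributions is needed.

The tools are standard. In particular, McSherry and Talwar [4] bound the two weights separately for the exponential mechanism, and Lecchini-Visintini et al. [3] obtain an explicit temperature for a related annealing scheme. Those bounds resemble the logarithmic rules (c) and (d) of Theorem 1 below. The sharp rule (b) comes from using all level sets at once.

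## 2 Adaptive search on convex bodies and integer boxes

We maximize $f$ over $S$ in two settings.

**(P1)** $S\subset\mathbb R^n$ is convex, compact and full dimensional, $\rho$ is its diameter, and $\|\cdot\|$ is the Euclidean norm.

**(P2)** $S=\mathbb Z^n\cap\prod_{i=1}^n[a_i,b_i]$ with integers $a_i\le b_i$, $\rho=\max_i(b_i-a_i)$, and $\|\cdot\|$ is the maximum norm.

In both, $f$ has Lipschitz constant $K>0$ and attains its maximum $f^*$ at $x^*$. Put $D(x)=\|x-x^*\|$, so that $D\le\rho$ on $S$. We use the Lipschitz condition only through

$$f(x)\ge f^*-KD(x),\qquad x\in S. \tag{1}$$

Let $\mu$ be the uniform probability measure on $S$. For $0<T\le\infty$, the Boltzmann distribution $\pi_T$ has density proportional to $e^{f/T}$ with respect to $\mu$. In particular $\pi_\infty=\mu$.

### 2.1 The algorithm

**Adaptive Search (AS)** [5]

**Step 0** Draw $X_0$ from $\mu$ and put $k=0$.

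**Step 1** Choose a temperature $T_k$ as a function of the record value $Y_k=f(X_k)$.

**Step 2** Draw independent sample points from $\pi_{T_k}$ until one has value greater than $Y_k$. Call it $X_{k+1}$, increase $k$ by one, and go to Step 1.

### 2.2 Characterization of the cooling schedule

Fix $0<\alpha<1$ and a record value $y<f^*$, and write

$$c=\frac{1-\alpha}{\alpha},\qquad \Delta=f^*-y,\qquad \theta=\frac{\Delta}{K}.$$

By (1), $0<\theta\le\rho$. The temperature is required to satisfy

$$\pi_T(f>y)\ge1-\alpha. \tag{2}$$

Define

$$A=\int_{\{f>y\}}e^{(f-y)/T}\,\mathrm d\mu,\qquad B=\int_{\{f\le y\}}e^{(f-y)/T}\,\mathrm d\mu. \tag{3}$$

Since $\pi_T(f>y)=A/(A+B)$, condition (2) is equivalent to $A\ge cB$.

## 3 The analytical cooling schedule

In this section, we bound $A$ and $B$, express the bound through the function used in [6], and deduce the main theorem.

### 3.1 Worst case level sets

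Let $R=\rho$ for (P1) and $R=\rho+1$ for (P2). The continuous half of the first lemma is the contraction argument of [8].

**Lemma 1** *For $0<r\le R$, we have $\mu(D<r)\ge(r/R)^n$.*

*Proof* For (P1) and $0<t<r/\rho$, the set $x^*+t(S-x^*)$ lies in $S\cap\{D<r\}$ and has measure $t^n$. Let $t$ increase to $r/\rho$.

For (P2), coordinate $i$ takes at most $R$ consecutive values. Either all of them are at distance less than $r$ from $x_i^*$, or at least $\lceil r\rceil$ are, namely $x_i^*$ and the next $\lceil r\rceil-1$ values on one side. In both cases the proportion is at least $r/R$. Multiply over the coordinates. □

The next lemma turns a bound on level sets into a bound on weights. For $z\ge0$, put

$$\Phi(z)=\int_0^1e^{z(1-u)}\,nu^{n-1}\,\mathrm du.$$

This function is continuous and increases strictly from $\Phi(0)=1$ to infinity.

**Lemma 2** *Let $\mu$ be any probability measure and $f$ any bounded measurable function. Suppose that, for some $d,q>0$,*

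$$\mu\big(f>y+d(1-u)\big)\ge qu^n\qquad\text{for }0<u\le1. \tag{4}$$

*Then the weights (3) satisfy $A\ge q\,\Phi(d/T)$ and $B\le1-q$.*

*Proof* Taking $u=1$ gives $\mu(f>y)\ge q$, so $B\le\mu(f\le y)\le1-q$. Next, integrate the identity

$$e^{(f-y)/T}=1+\int_0^{f-y}T^{-1}e^{t/T}\,\mathrm dt$$

over $\{f>y\}$ and exchange the integrals. Keep only $t<d$, and substitute $t=d(1-u)$ and $z=d/T$. By (4) and integration by parts,

$$A\ge q+qz\int_0^1e^{z(1-u)}u^n\,\mathrm du=q\,\Phi(z).\qquad\square$$

### 3.2 Calculation of the temperature

The schedule of [6] is defined through the function

$$p_M(z)=(n-1)!-\sum_{i=0}^{n-1}\frac{(n-1)!}{i!}z^ie^{-z}-Mz^ne^{-z}.$$

**Lemma 3** *For $z>0$, we have $p_M(z)=\frac1n z^ne^{-z}\big(\Phi(z)-nM\big)$.*

*Proof* Taylor's formula with integral remainder reads

$$e^z-\sum_{i=0}^{n-1}\frac{z^i}{i!}=\frac{z^n}{n!}\,\Phi(z).$$

Multiply by $(n-1)!\,e^{-z}$ and subtract $Mz^ne^{-z}$. □

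Thus $p_M$ is positive on $(0,\infty)$ if $nM\le1$. Otherwise it has a unique positive root $z^*$, and for $z>0$ we have $p_M(z)\ge0$ exactly when $z\ge z^*$.

### 3.3 Validity of the cooling schedule strategy

Put

$$(Q,\delta)=(\rho,\ \theta)\ \text{ for (P1)},\qquad (Q,\delta)=\left(\rho+\tfrac32,\ \theta-\tfrac12\right)\ \text{ for (P2)}.$$

Fix $0<\varepsilon<1$ and define

$$M=\frac cn\cdot\frac{Q^n-\delta^n}{\theta^n},\qquad L=\ln\left(c\,\frac{Q^n-(\varepsilon\delta)^n}{(\varepsilon\delta)^n}\right),$$

the latter when $\delta>0$. These are the constants $M_k,L_k$ and $\tilde M_k,\tilde L_k$ of [6]. To see this, note that a ball of radius $r$ has volume $2\pi^{n/2}r^n/(n\Gamma(n/2))$, and that the enclosing cube of [6] contains $(2\rho+3)^n=(2Q)^n$ integer points.

**Theorem 1** (Shen et al. [6]) *For (P1) and (P2), a temperature $0<T\le\infty$ satisfies $\pi_T(f>y)\ge1-\alpha$ in each of the following cases:*

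(a) *$nM\le1$;*

(b) *$\delta>0$ and $T\le K\delta/z$ for some $z>0$ with $p_M(z)\ge0$;*

(c) *$\delta>0$, $nM>1$ and $T\le(1-\varepsilon)K\delta/L$;*

(d) *the problem is (P2) and $\Delta/T\ge\ln\big(c\,[(2Q)^n-1]\big)$.*

These cases cover every branch of the strategy in [6, Sect. 3.3]. That strategy takes $T=\infty$ while (a) holds. It then uses (d) for discrete problems with $\theta<1$, and (b) or (c) otherwise.

*Proof* We first check that each of (a)–(c) gives

$$\Phi(\Delta/T)\ge nM. \tag{5}$$

In case (a), this holds because $\Phi\ge1$. In case (b), $\Delta/T\ge z$ because $\delta\le\theta$, and $\Phi(z)\ge nM$ by Lemma 3. In case (c),

$$\varepsilon^ne^L=c\,\frac{Q^n-(\varepsilon\delta)^n}{\delta^n}\ge nM>1,$$

so $z=L/(1-\varepsilon)$ is positive. Restricting the integral for $\Phi$ to $u\le\varepsilon$ gives $\Phi(z)\ge\varepsilon^ne^L\ge nM$. By Lemma 3, (c) is therefore an instance of (b).

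Next, $Q^n-\delta^n\ge R^n-\theta^n$. This is clear if $\delta\ge0$. If $\delta<0$, the problem is (P2), $|\delta|<\frac12$, and $Q^n=(R+\frac12)^n\ge R^n+|\delta|^n$.

By (1), $D<\theta u$ implies $f>y+\Delta(1-u)$. Lemma 1 therefore gives (4) with $d=\Delta$ and $q=(\theta/R)^n$. By Lemma 2 and (5),

$$A\ \ge\ q\,nM\ =\ c\,\frac{Q^n-\delta^n}{R^n}\ \ge\ c\,(1-q)\ \ge\ cB.$$

In case (d), the point $x^*$ alone gives $|S|A\ge e^{\Delta/T}$, while $|S|B\le|S|-1\le(2Q)^n-1$. Again $A\ge cB$. □

The proof remains valid if $K$ and $\rho$ are replaced by upper bounds and $f^*$ by any number in $(y,f^*]$, since (1) and Lemma 1 still hold.

The bounds on the root in [6, Lemmas 1–3] also follow. If $nM>1$ and $\delta>0$, then

$$n-\frac1M<z^*\le\frac{L}{1-\varepsilon}.$$

The upper bound was shown in case (c). For the lower bound, $e^{1-u}<1/u$ on $(0,1)$ gives $\Phi(z)<n/(n-z)$ for $0<z<n$, and the right side equals $nM$ at $z=n-1/M$.

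For (P1), the argument loses nothing. The sector $S=\{x:\|x\|\le\rho,\ x_1\ge\|x\|\cos(\pi/6)\}$ is convex and has diameter $\rho$. With $x^*=0$ and $f(x)=\max\{y,f^*-K\|x\|\}$, Lemmas 1 and 2 hold with equality, so (2) is equivalent to (5). Hence, when $nM>1$, no temperature above $\Delta/z^*$ is valid for all problems with the given $n$, $\rho$, $K$ and $\Delta$.

## 4 Complexity results

In [6], the linear bound on sample points follows from Theorem 1 and the bounds on records quoted from [5, 7]. We include a proof so that nothing is left to citation. It uses the comparison with uniform sampling from [5], written as a standard additive drift argument (see, e.g., [2]).

**Theorem 2** *Run AS with temperatures as in Theorem 1, and let $0<\eta\le KR$. The expected number of sample points, including $X_0$, needed to find a value greater than $f^*-\eta$ is at most*

$$1+\frac{n}{1-\alpha}\ln\frac{KR}{\eta}.$$

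*For (P2), the expected number needed to find a global optimum is at most $1+n\ln(\rho+1)/(1-\alpha)$.*

*Proof* Let $G$ be the target set, $\{f>f^*-\eta\}$ or $\{f=f^*\}$, and let $a=\mu(G)$. In the first case $a\ge(\eta/(KR))^n$ by (1) and Lemma 1. In the second, $a\ge(\rho+1)^{-n}$.

Put $s(t)=\mu(f>t)$. Let $g(v)=1+\ln(v/a)$ for $v\ge a$ and $g(v)=0$ for $v<a$, and set $\psi(x)=g(s(f(x)))$. Then $\psi$ is nonnegative and is a nonincreasing function of $f$.

Condition on the history up to a record $X_k\notin G$. Then $p=s(Y_k)\ge a$. Let $\nu$ be $\mu$ conditioned on $\{f>Y_k\}$. For $0<v<p$, right continuity gives a least $t$ with $s(t)\le v$. This $t$ exceeds $Y_k$, and $\mu(f\ge t)=\lim_{t'\uparrow t}s(t')\ge v$. Hence $\nu(s(f)\le v)\ge v/p$. Since $g$ is nondecreasing,

$$\int\psi\,\mathrm d\nu\le\frac1p\int_0^pg(v)\,\mathrm dv=\ln\frac pa=\psi(X_k)-1.$$

The law of $X_{k+1}$ has density proportional to $w=e^{f/T_k}$ with respect to $\nu$. Integrating $(w(x)-w(x'))(\psi(x)-\psi(x'))\le0$ against $\nu\otimes\nu$ shows that this weighting does not increase the mean of $\psi$. So the conditional mean of $\psi(X_{k+1})$ is at most $\psi(X_k)-1$. The same calculation with $p=1$ and $\nu=\mu$ gives $E\psi(X_0)\le\ln(1/a)$.

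Let $\kappa$ be the first index with $X_\kappa\in G$. Summing over iterations, for every $m$,

$$0\le E\psi(X_{\min(\kappa,m)})\le\ln(1/a)-E\min(\kappa,m).$$

Thus $E\kappa\le\ln(1/a)$. By Theorem 1, each of these $\kappa$ iterations uses, given the past, at most $1/(1-\alpha)$ sample points on average. The expected total is at most $1+\ln(1/a)/(1-\alpha)$. □

## 5 Summary and conclusion

The cooling schedule of Shen et al. follows from one bound on level sets, one integration by parts and Taylor's formula. The type of domain enters only through Lemma 1 and the constants. For (P2), the proof shows that the single condition $\Phi(\Delta/T)\ge c\,[((\rho+1)/\theta)^n-1]$ already suffices, without half-integer shifts or a separate rule for $\theta<1$. As in [6], the results concern exact Boltzmann samples and do not address the cost of producing them.

## Appendix A

Theorem 1 does not need the intermediate comparisons in [6, Theorems 1–4]. We show here that the same lemmas yield them too, with two necessary corrections in the discrete case.

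Let $h=\max\{y,f^*-KD\}$ be the worst case function of [6]. Let $\lambda$ be the uniform distribution on $\{x\in\mathbb R^n:D\le\rho\}$ for (P1), and on $\{x\in\mathbb Z^n:D\le\rho+1\}$ for (P2). Write $P(f,\mu)=A/(A+B)$, and define $P(h,\mu)$ and $P(h,\lambda)$ likewise. This ratio is nondecreasing in $A$ and nonincreasing in $B$.

**Theorem 3**

(i) *At every temperature, $P(f,\mu)\ge P(h,\mu)\ge P(h,\lambda)$.*

(ii) *Let $\delta>0$ and $M'=\frac cn[(Q/\delta)^n-1]$. If $z>0$, $p_{M'}(z)\ge0$ and $T=K\delta/z$, then $P(h,\lambda)\ge1-\alpha$.*

(iii) *In case (d) of Theorem 1, $P(h,\lambda)\ge1-\alpha$.*

*Proof* (i) We have $f\ge h$ on $\{h>y\}=\{D<\theta\}$, and $h=y$ elsewhere. So replacing $f$ by $h$ cannot increase $A$ or decrease $B$.

For $h$, the weights $A$ and $B$ are the means of a nonincreasing and a nondecreasing function of $D$, respectively. It therefore suffices to show $\mu(D\le r)\ge\lambda(D\le r)$ for $0\le r\le\rho$. For (P1) this follows from Lemma 1. For (P2) we may take $r$ to be an integer, and Lemma 1 gives

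$$\mu(D<r+1)\ge\left(\frac{r+1}{\rho+1}\right)^n\ge\left(\frac{2r+1}{2\rho+3}\right)^n=\lambda(D\le r).$$

(ii) We verify (4) for $h$ and $\lambda$, with $d=K\delta$ and $q=(\delta/Q)^n$. For (P1), the event in (4) is $\{D<\delta u\}$, of measure $qu^n$. For (P2), it is $\{D<\delta u+\frac12\}$, where $\delta u+\frac12\le\rho$. An open interval of length $2\delta u+1$ contains at least $2\delta u$ integers, so the measure is at least $(2\delta u)^n/(2Q)^n=qu^n$. Lemmas 2 and 3 now give $A\ge q\,nM'=c(1-q)\ge cB$.

(iii) Repeat the proof of case (d) on the $(2Q)^n$ points of the cube. □

For (P1), $M'=M$, and (i) and (ii) are Theorems 1–3 of [6]. For (P2), we obtain Theorems 1, 2 and 4 of [6], apart from the following two differences.

First, the ratio on the cube in [6] has $\{D\le\theta\}$ in its numerator, where $P(h,\lambda)$ has $\{D<\theta\}$. The two agree unless $\theta$ is an integer. Parts (ii) and (iii) hold for the larger ratio as well, but the second inequality of (i) can fail. Take $S=\{0,1\}$, $f(x)=-x$, $K=1$ and $y=-1$. As $T\to\infty$, $P(h,\mu)$ tends to $1/2$, while the larger ratio tends to $3/5$.

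Second, Theorem 4 of [6] is stated with $M$, although its calculation leads to $M'$. With $M$, the inequality on the cube can fail. Take $S=\{0,1,2\}$ with values $0,-1,-\frac74$, and let $K=1$, $y=-\frac74$ and $\alpha=\frac9{16}$. Then $nM=1$, so every $z>0$ is allowed. As $z\to0$, the ratio tends to $\frac37<\frac7{16}=1-\alpha$.

Neither difference affects the schedule itself. Theorem 1 proves it with the stated constant $M$. Since $M'\ge M$ when $\delta>0$, it also proves it with $M'$.
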